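# Dirac Delta Sampling: Personalized Trials under Convex Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strobl and Visweswaran proposed to turn a randomized trial into a personalized one, in which all participants share the covariates of a given patient. We determine how large a personalized trial can be simulated, with error measured in total variation. Outcome densities are assumed to live on $[0,1]^p$, to be bounded above and below, and to have Hölder smoothness $\beta>p/2$. Their dependence on the covariates may be restricted by any known symmetric convex class that has bounded oscillation and is closed under adding constants. For every such class, design and patient, the attainable size has the order of the reciprocal of the minimax squared error of *scalar* regression at that patient. This fails for $\beta<p/2$. For real outcomes, under a locality condition, we also find the exact asymptotic value of the optimal error. The condition holds for Hölder classes of every order at interior points of regular designs. Both results rest on an algorithm that converts a sample with signed weights into nearly independent, unweighted observations.

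**Keywords:** Randomized Clinical Trial, Conditional Sampling, Le Cam Deficiency, Effective Sample Size

## 1. The Problem

Consider a trial in which each arm has $m$ participants, all with the covariates $x_0$ of one patient. Ordinary histograms, prediction intervals and two-sample tests would then describe that patient's prospects. Strobl and Visweswaran (2019) motivate Dirac Delta Regression (DDR) as a way of recovering this ideal trial from a real one. Their theorem shows that a conditional density estimate is consistent. It leaves open whether the ideal trial itself can be recovered, and how many participants it could have.

We ask for $m$ synthetic outcomes whose *joint* law is close in total variation to that of $m$ independent draws from $f(\cdot|x_0)$. Every analysis of the ideal trial then carries over to the synthetic one.

There is a natural ceiling on $m$. An ideal trial estimates the probability of an event with squared error of order $1/m$, so $1/m$ cannot be much smaller than the regression risk at $x_0$. Two obstacles stand in the way of reaching this ceiling. First, a density is harder to estimate than a single probability. Second, efficient regression methods use unequal and often negative weights, which cannot serve as resampling probabilities.

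> We introduce Dirac Delta Sampling (DDS), which overcomes both obstacles when outcome densities on $[0,1]^p$ are bounded above and below and have smoothness above $p/2$. It reaches the ceiling, up to a constant, for every design and every convex model satisfying Assumption 2. For real outcomes and local models (Assumption 3), it attains the optimal error exactly in the limit.

## 2. Related Work

The usual approach estimates the conditional law and then simulates from the estimate, as conditional generative models do (Zhou et al., 2023; Tang and Yang, 2025). With $d$ covariates and smoothness $\alpha$ in them, the minimax squared error at one patient is $n^{-2\alpha/(2\alpha+d+\alpha p/\beta)}$ (Bertin et al., 2016). The number of draws that this error justifies is polynomially below the ceiling.

A second approach reuses the outcomes of nearest neighbors. For twice differentiable joint densities, $o(n^{4/(4+d)})$ of them behave like an ideal sample (Falk et al., 2011). Canay and Kamat (2018) base permutation tests on this idea. Copying neighbors does not exploit higher smoothness, additivity or linear structure.

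Weighted samples are commonly summarized by the effective sample size $1/\sum_iw_i^2$ of Kish (1965), which is defined by matching a variance. Thinning requires nonnegative weights and keeps only about $1/\max_iw_i$ observations. Particle physicists remove negative weights by local averaging (Andersen et al., 2020), with the aim of preserving expectations. Table 1 compares the approaches.

| Method | Setting | Number of draws |
|---|---|---|
| Estimate, then simulate | Hölder classes | $n^{2\alpha/(2\alpha+d+\alpha p/\beta)}$ |
| Nearest neighbors | Two derivatives | $n^{4/(4+d)}$ |
| Thinning | Nonnegative weights | $1/\max_iw_i$ |
| DDS | Signed weights, Assumption 1 | $1/\sum_iw_i^2$ |

*Table 1: Orders of the guarantees. The last two rows require weights with small enough bias.*

Our criterion is the deficiency of Le Cam (1964). It also underlies sample amplification (Axelrod et al., 2022) and the equivalence theorem of Nussbaum (1996), where smoothness $1/2$ is likewise critical. Bernoulli factories (Nacu and Peres, 2005) simulate signed combinations of coins from repeated tosses.

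We borrow three ideas. The modulus of continuity and its duality with linear weights come from Donoho (1994) and Low (1995); see also Armstrong and Kolesár (2018). Lou et al. (2024) construct reductions between models by finding a signed kernel and removing its negative part. Lemma 1 is a point process form of the Charlier–Parseval identity, which Zacharovas and Hwang (2010) use for Poisson approximation.

## 3. Algorithm Design

### 3.1 Setup

Fix one treatment arm, and condition on the covariates and treatment assignments. By randomization, we observe independent outcomes $Y_i\sim f_i=f(\cdot|x_i)$, $i=1,\dots,n$, where $f$ is the conditional density of that arm's potential outcome. The points $x_0,\dots,x_n$ lie in an arbitrary set $\mathcal X$. Write $f_0=f(\cdot|x_0)$.

For a model $\mathcal F$, define
$$\delta(m)=\inf\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\text{law of the output},\ f_0^{\otimes m}\big).$$
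The infimum runs over all randomized procedures that map the data to $m$ outcomes. The function $\delta$ is nondecreasing, and we set $\delta(0)=0$. The *capacity* at tolerance $\tau\in(0,1)$ is $m^*(\tau)=\sup\{m:\delta(m)\le\tau\}$.

### 3.2 Dirac Delta Sampling

A linear regression method supplies weights with $\sum_iw_if_i\approx f_0$. DDR uses them to form a smoothed version of $\sum_iw_i\delta_{Y_i}$. DDS uses them to form a generating function. We begin with outcomes in $[0,1]$.

> **Algorithm 1: Dirac Delta Sampling**
>
> **Input:** outcomes $Y_i$, weights $w_i$, size $m$, and parameters $M>m$, $J\in\mathbb N$, $\eta\in(0,1)$.
>
> 1. Drop each participant independently with probability $\eta$. Give the others the *mark* $a_i=Mw_i/(1-\eta)$.
> 2. Cut $[0,1]$ into $J$ equal bins. For bin $j$, expand $P_j(z)=\prod(1-a_i+a_iz)$, where the product is over retained participants with $Y_i$ in the bin.
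> 3. Set the negative coefficients of $P_j$ to zero and normalize. Draw a count $N_j$ from the result, independently across bins.
> 4. Place $N_j$ uniform points in bin $j$. Return $m$ of the pooled points, sampled without replacement. If there are too few, return anything.

When all marks lie in $[0,1]$, $P_j$ describes ordinary thinning. For other marks it describes a signed distribution with mean $\sum a_i$ and variance $\sum a_i-\sum a_i^2$. We will show that its negative part is exponentially small once this variance is a fixed fraction of a large mean. That requirement is where $1/\sum_iw_i^2$ enters.

### 3.3 Further Refinements

Two changes handle vector outcomes and arbitrarily uneven weights, at the cost of a constant factor. Take $M=2m$ and $\eta=1/2$.

*Vector outcomes.* Let $\phi_1,\dots,\phi_R$ be the tensor Bernstein polynomials of degree $\lceil\beta\rceil-1$ on $[0,1]^p$, normalized to be probability densities. Let $\phi_t^*$ be the dual basis of their span. Then $\sum_t\phi_t=R$ and $\int\phi_t^*=1/R$. Transfer both bases affinely to a subcube $Q$, so that $\phi_{Q,t}$ is a density on $Q$ and $\phi^*_{Q,t}$ is its dual.

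*Uneven weights.* Form the groups $I_0=\{i:M|w_i|\le1\}$ and $I_k=\{i:2^{k-1}<M|w_i|\le2^k\}$ for $k\ge1$, omitting the empty groups with $k\ge1$. Since $\beta>p/2$, we can fix $\theta>0$ and $\kappa\in(0,1]$ with $(1-2\theta)\beta/p=1/2+\kappa$. Put
$$M_k=4^{-k}M,\qquad J_k=\lceil M_k^{(1-2\theta)/p}\rceil^p,\qquad v_k=M\sum_{i\in I_k}w_i^2.$$
Define offsets $c_k=K_0v_k+M_k^{-\theta}$ for $k\ge1$ and $c_0=-\sum_{k\ge1}c_k$, where $K_0$ is a large constant.

A bin is now a triple $j=(k,Q,t)$, where $Q$ is one of $J_k$ congruent cubes partitioning $[0,1]^p$. Each retained participant draws a uniform type $t\le R$. The participant falls in the bin determined by group, outcome and type, with mark $2RMw_i\phi^*_{Q,t}(Y_i)$. In Step 2, multiply $P_j$ by $e^{\mu_j(z-1)}$, where $\mu_j=Mc_k/(RJ_k)$. In Step 4, draw the points from $\phi_{Q,t}$.

## 4. Theory

The $\beta$-Hölder norm below is the maximum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder constants of the highest of these.

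**Assumption 1.** Each $f(\cdot|x)$ is a density on $[0,1]^p$ with values in $[1/B,B]$ and $\beta$-Hölder norm at most $B$. Here $B>1$ and $\beta>p/2$.

The first theorem concerns the algorithm and needs no model for the covariates. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\sum_iw_i^2\le\varepsilon^2$ and $\|\sum_iw_if_i-f_0\|_\infty\le\varepsilon$, then the refined algorithm has total variation error at most $C(\sqrt m\,\varepsilon+m^{-\kappa})$. The constant depends only on $\beta,p,B$.*

*(b) Let $p=1$ and $m\to\infty$. Suppose that $\sum_iw_i=1$ and that, for fixed $K>1$ and $b\ge0$,*
$$m\max_i|w_i|\le K,\qquad m\sum_iw_i^2\le1-\frac1K,$$
$$m\sum_iw_i^2\|f_i-f_0\|_\infty\to0,\qquad \Big|\sum_iw_if_i-f_0\Big|\le\frac{b f_0}{\sqrt m}.$$
*Then Algorithm 1, with tuning that depends only on $m,K,\beta$, has error at most $2\Phi(b/2)-1+o(1)$.*

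Under the conditions of part (b) and with negligible bias, any fixed fraction below one of Kish's effective sample size can thus be realized as an actual sample.

**Assumption 2.** The set $\mathcal G$ of real functions on $\mathcal X$ is nonempty, convex, symmetric and closed under adding constants. The dissimilarity $\Delta(x)=\sup_{g\in\mathcal G}|g(x)-g(x_0)|$ is at most $\bar\Delta<\infty$. The model $\mathcal F$ consists of all $f$ that satisfy Assumption 1 and whose relative risks $x\mapsto f(y|x)/f_0(y)$ belong to $\mathcal G$ for every $y$.

Write $\|g\|^2=\sum_{i=1}^ng(x_i)^2$ and
$$\omega=\sup\{g(x_0):g\in\mathcal G,\ \|g\|\le1\}.$$
Up to absolute constants, $\omega^2$ is the minimax mean squared error for estimating $g(x_0)$ from $g(x_i)+N(0,1)$, $i\le n$, over $\mathcal G$ (Donoho, 1994).

**Theorem 2.** *Under Assumptions 1 and 2, for every design and every $\tau\in(0,1)$,*
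$$\frac c{\omega^2}\le m^*(\tau)+1\le\frac C{\omega^2}.$$
*The positive constants depend only on $\tau,\beta,p,B,\bar\Delta$.*

The smoothness threshold cannot be lowered.

**Proposition 1.** *Suppose instead that $0<\beta<p/2$. Let $\mathcal X=\{0,1,2\}$ and $x_0=0$, and let $\mathcal G$ consist of the affine functions with slope in $[-1/2,1/2]$. With $n$ participants at each of $1$ and $2$, we have $\omega^{-2}\asymp n$ but $m^*(\tau)=O(n^{2\beta/p})$.*

We next identify the error itself. Define
$$D=\sup_{g\in\mathcal G}\big\{\sqrt m\,g(x_0)-\|g\|\big\},\qquad b(w)=\sup_{g\in\mathcal G}\Big|g(x_0)-\sum_iw_ig(x_i)\Big|.$$
The number $D$ is the largest advantage in signal-to-noise ratio that the ideal trial has over the real one. The minimax theorem gives
$$D=\min\Big\{\sqrt m\,b(w):m\sum_iw_i^2\le1\Big\}.\tag{1}$$
We ask that nearly optimal $g$ and $w$ be bounded, and that the weights concentrate on participants who resemble the patient.

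**Assumption 3 (locality).** Consider a sequence of problems with $m\to\infty$ and $\beta,B,\bar\Delta$ fixed. For every $t>0$ there is $K>1$ such that, for large $m$, some $g\in\mathcal G$ and $w$ satisfy
$$\sqrt m\,b(w)\le\sqrt m\,g(x_0)-\|g\|+t,\qquad \sqrt m\sup_x|g(x)|\le K,$$
$$m\max_i|w_i|\le K,\qquad m\sum_iw_i^2\le1-\frac1K,\qquad m\sum_iw_i^2\Delta(x_i)\to0.$$

**Theorem 3.** *If $p=1$ and Assumptions 1–3 hold, then*
$$\delta(m)=2\Phi(D/2)-1+o(1).$$

All proofs are in the Appendix.

## 5. Applications

*Kernel ridge regression.* Strobl and Visweswaran run DDR with kernel ridge regression. Let $\mathcal G$ be the unit ball of the reproducing kernel Hilbert space of a bounded kernel, plus the constants. Kernel ridge regression with unit penalty and a free intercept minimizes $b(w)^2+\sum_iw_i^2$. The minimum $\sigma^2(x_0)$ is the ordinary kriging variance.

Since $g(x_0)\le b(w)+\|w\|_2\|g\|$, we have $\omega^2\le2\sigma^2(x_0)$. The weights in the proof of Theorem 2 give $\sigma^2(x_0)\le2\omega^2$. Under Assumption 1, the trial is therefore worth on the order of $1/\sigma^2(x_0)$ copies of the patient. This number can be computed before any outcome is seen, and DDS attains it with the ridge weights.

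*Hölder classes.* Let $\mathcal X=[-1,1]^d$, $x_0=0$, $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. Write $|g|_\alpha$ for the largest $(\alpha-\ell)$-Hölder constant of the partial derivatives of order $\ell$. Let $\mathcal G$ consist of the restrictions of functions on $\mathbb R^d$ with $|g|_\alpha\le L$ whose derivatives of orders $1,\dots,\ell$ are bounded by $L$.

Set $h=n^{-1/(2\alpha+d)}$, and suppose that $(nh^d)^{-1}\sum_i\delta_{x_i/h}$ converges vaguely to $q>0$ times Lebesgue measure. This holds almost surely for independent covariates whose density is continuous and equal to $q$ at $0$.

**Corollary 1.** *In this setting let $p=1$ and $\beta>1/2$. Put $\rho=2\alpha/(2\alpha+d)$, $D_\tau=2\Phi^{-1}((1+\tau)/2)$ and $A=\sup\{\gamma(0):|\gamma|_\alpha\le1,\ \int_{\mathbb R^d}\gamma^2\le1\}$. Then*
$$m^*(\tau)\sim\frac{(nq)^\rho\,(D_\tau/L)^{2(1-\rho)}}{A^2\rho^{2\rho}(1-\rho)^{2(1-\rho)}}.$$

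For $\alpha=d=1$, this reads $m^*(\tau)\sim(9nqD_\tau/(2L))^{2/3}$. Neither the exponent nor the constant depends on $\beta$.

*Inference.* Run DDS separately in two arms. The rejection probability of any two-sample test then differs from its value in the ideal trial by at most the sum of the two errors. This applies, for example, to the one-sided Smirnov test of the patient-level dominance hypothesis considered by Strobl and Visweswaran.

## 6. Conclusion

Under Assumptions 1 and 2, the size of the personalized trial contained in an ordinary one is determined by scalar regression. For real outcomes and local models, linear weights followed by DDS are asymptotically optimal among all procedures. The class $\mathcal G$ must be known, and we have not evaluated the algorithm numerically. The case $\beta=p/2$, densities that approach zero, and the exact error for vector outcomes are not settled here.

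## 7. Appendix: Proofs

### 7.1 Signed Point Processes

Finite signed measures on finite point configurations form a commutative algebra. Multiplication is superposition, and the unit is the point mass at the empty configuration. Let $\|\cdot\|_1$ be the total variation norm. The ground space will be $[0,1]^p$, or a finite set of bins with counting measure.

For bounded real $h$, let $[h]$ give density $h$ to one-point configurations and mass $-\int h$ to the empty one. When $h\ge0$, $e^{[h]}$ is the Poisson process with intensity $h$. On a set of bins, $[h]$ has generating function $\sum_jh(j)(z_j-1)$.

Fix an intensity $\lambda$ bounded away from zero and infinity, and put $\|h\|_\lambda^2=\int h^2/\lambda$. Let $\zeta=(\zeta_1+\mathrm i\zeta_2)/\sqrt2$, where $\zeta_1,\zeta_2$ are independent isonormal Gaussian processes for this norm.

**Lemma 1.** *Associate*
$$\Gamma=e^{[h_0]}\prod_{i=1}^n(1+[h_i])\quad\text{with}\quad F=e^{\zeta(h_0-\lambda)}\prod_{i=1}^n(1+\zeta(h_i)).$$
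*Then $\Gamma$ has a density $L$ with respect to $e^{[\lambda]}$, and $\mathbb ELL'=\mathbb EF\overline{F'}$ for any two such pairs. In particular, $\|\Gamma\|_1^2\le\mathbb E|F|^2$ and $\|\Gamma-\Gamma'\|_1^2\le\mathbb E|F-F'|^2$.*

*Proof.* The density of $e^{[h]}$ is $e^{-\int(h-\lambda)}\prod_yh(y)/\lambda(y)$, where the product is over the points. For $e^{[h]}$ and $e^{[h']}$, both inner products therefore equal $\exp\int(h-\lambda)(h'-\lambda)/\lambda$. Substitute $h=h_0+\sum s_ih_i$ and $h'=h_0'+\sum s_i'h_i'$, and apply $\prod_i(1+\partial_{s_i})(1+\partial_{s_i'})$ at zero. The last claims follow from Cauchy–Schwarz. ∎

We use two elementary bounds. For a complex random variable $x$, possibly constant,
$$\mathbb E|1+x|^2\le\exp(2\operatorname{Re}\mathbb Ex+\mathbb E|x|^2).\tag2$$
Each $|\zeta(h_i)|^2$ is exponential, so Jensen's inequality gives
$$\mathbb E\exp\Big(u\sum_i|\zeta(h_i)|^2\Big)\le\Big(1-u\sum_i\|h_i\|_\lambda^2\Big)^{-1}\quad\text{if }0\le u\sum_i\|h_i\|_\lambda^2<1.\tag3$$

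### 7.2 The Cost of Removing Negative Coefficients

**Lemma 2.** *For each $\eta\in(0,1)$ there is $c_*>0$ with the following property. Let $\mu,a_i$ be real, $K\ge1$, $|a_i|\le K$ and $\Lambda=\mu+\sum a_i$. Suppose that $\sum a_i^2\le(1-\eta)\Lambda$ and $K^2\le c_*\Lambda$. Then the coefficient of $z^k$ in*
$$P(z)=e^{\mu(z-1)}\prod_i(1+a_i(z-1))$$
*is positive whenever $|k-\Lambda|\le c_*\Lambda/K$.*

*Proof.* Implicit constants may depend on $\eta$. Let $|r-1|\le2c_*/(\eta K)$ with $c_*$ small. Then $P(r)>0$, and $P(rz)/P(r)$ has the same form as $P$, with
$$\mu'=\mu r,\qquad a_i'=\frac{a_ir}{1+a_i(r-1)}=a_i(1+O(c_*)).$$
Direct calculation gives
$$\mu'+\sum a_i'=\Lambda+(r-1)\Big(\Lambda-\sum a_ia_i'\Big).$$
The last factor is at least $\eta\Lambda/2$. By continuity we can choose $r$ with $\mu'+\sum a_i'=k$. Then $\sigma^2:=k-\sum a_i'^2\ge\eta\Lambda/2$.

The desired coefficient has the sign of $\int_{-\pi}^\pi\chi(t)\,dt$, where $\chi(t)=e^{-\mathrm ikt}P(re^{\mathrm it})/P(r)$. By (2),
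$$|\chi(t)|\le e^{-\sigma^2(1-\cos t)}\le e^{-2\sigma^2t^2/\pi^2}.$$
For $|t|\le1/(4K)$, expanding the logarithms gives $\log\chi(t)=-\sigma^2t^2/2+O(K\Lambda|t|^3)$.

Substitute $t=u/\sigma$. The remainder becomes $O(\sqrt{c_*}|u|^3)$, on a range of $u$ that exhausts $\mathbb R$ as $c_*\to0$. Hence $\sigma\int\chi\to\sqrt{2\pi}$ as $c_*\to0$, uniformly over the other parameters. ∎

Now suppose that independent participants each fall in at most one of $J$ ordered bins. Let $a_{ij}$ be the mark of participant $i$ in bin $j$, with $a_{ij}=0$ if $i$ does not fall there. Assume $|a_{ij}|\le K_j$, where $K_j\ge1$. For deterministic $\mu_j$, put
$$P_j(z)=e^{\mu_j(z-1)}\prod_i(1+a_{ij}(z-1)),\qquad\lambda_j=\mu_j+\sum_i\mathbb Ea_{ij},\qquad V_j=\sum_i\mathbb Ea_{ij}^2.$$
We identify $P_j$ with its sequence of coefficients, which sum to one.

Condition on which participants fell in the bins before $j$, and on their bins and marks. The $a_{ij}$ remain independent. The conditional versions of $\lambda_j$ and $V_j$ are
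$$\tilde\lambda_j=\mu_j+\sum_iU_{ij}\mathbb Ea_{ij},\qquad\tilde V_j=\sum_iU_{ij}\mathbb Ea_{ij}^2.\tag4$$
Here $U_{ij}$ is the indicator that $i$ fell in no earlier bin, divided by the probability of that event. These variables have mean one and are independent over $i$. In DDS they are at most $1/\eta$, which is the purpose of Step 1.

**Lemma 3.** *Suppose that $\lambda_j>0$ and $V_j\le(1-\eta)\lambda_j$ for all $j$. Let $E_j=\{\tilde\lambda_j\ge\lambda_j/2,\ \tilde V_j\le(1-\eta)\tilde\lambda_j\}$. The counts from Step 3 satisfy*
$$\Big\|\mathrm{law}(N_1,\dots,N_J)-\mathbb E\bigotimes_jP_j\Big\|_1\le\prod_j\big(1+Ce^{-c\lambda_j/K_j^2}\big)-1+\Big(\eta^{-J}\sum_j\mathbb P(E_j^c)\Big)^{1/2},$$
*where $c,C>0$ depend only on $\eta$.*

*Proof.* Step 3 moves $P_j$ by exactly $\|P_j\|_1-1$. By telescoping, the left side is at most $\mathbb E\prod_j\|P_j\|_1-1$.

Apply Lemma 1 with intensity $(\lambda_j)$, $h_0=(\mu_j)$ and $h_i=(a_{ij})_j$. Average over the marks using (2). The linear terms cancel. Since $h_i$ has at most one nonzero entry,
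$$\mathbb E\prod_j\|P_j\|_1^2\le\mathbb EL^2\le\mathbb E\exp\sum_jV_j|\zeta(1_j)|^2=\prod_j(1-V_j/\lambda_j)^{-1}\le\eta^{-J}.\tag5$$

Consider a single bin, and drop its index. Let $N\sim\mathrm{Poisson}(\lambda)$ be independent of the marks. Cauchy–Schwarz and the bound $\mathbb EL^2\le1/\eta$ give
$$\mathbb E\|P\|_1\le1+2\eta^{-1/2}\,\mathbb P(\text{the coefficient of }z^N\text{ in }P\text{ is negative})^{1/2}.$$
Fix a small $c'>0$. By Bernstein's inequality, with probability at least $1-Ce^{-c\lambda/K^2}$,
$$|\Lambda-\lambda|\le c'\lambda/K,\qquad|N-\lambda|\le c'\lambda/K,\qquad\sum a_i^2\le V+c'\lambda.$$
If $\lambda/K^2$ exceeds a constant, Lemma 2 applies on this event with $\eta/2$ in place of $\eta$. Thus $\mathbb E\|P\|_1\le1+Ce^{-c\lambda/K^2}$. For smaller $\lambda/K^2$, the same bound holds after enlarging $C$.

The event $E_j$ is determined by the earlier bins. Applying the one-bin bound conditionally, from the last bin to the first, yields
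$$\mathbb E\prod_j\big(\|P_j\|_11_{E_j}\big)\le\prod_j\big(1+Ce^{-c\lambda_j/K_j^2}\big).$$
On the event that some $E_j$ fails, use Cauchy–Schwarz and (5). ∎

### 7.3 Proof of Theorem 1(a)

Put $v=M\varepsilon^2$. We may assume that $v$ is small and $M$ is large, since otherwise the claim is trivial. We have $\sum_kv_k\le v$. Each nonempty group with $k\ge1$ satisfies
$$M_k\ge\frac1{4v},\qquad\sum_{i\in I_k}|w_i|\le2^{1-k}v_k.\tag6$$
For a bin $j=(k,Q,t)$ and $i\in I_k$,
$$|a_{ij}|\le C2^k=:K_j,\qquad\mathbb E|a_{ij}|\le\frac{CM|w_i|}{J_k},\qquad V_j\le\frac{CMv_k}{J_k},$$
$$\lambda_j=M\int\phi^*_{Q,t}\Big(c_k+\sum_{i\in I_k}w_if_i\Big).$$

*Step 1: verify Lemma 3 with $\eta=1/2$.* Let $k\ge1$. By (4) and (6), each of $|\lambda_j-\mu_j|$, $|\tilde\lambda_j-\mu_j|$, $V_j$ and $\tilde V_j$ is at most $CMv_k/J_k$. This is at most $\mu_j/4$ when $K_0$ is large. Hence $V_j\le\lambda_j/2$, the event $E_j$ always holds, and $\lambda_j/K_j^2\ge cM_k^\theta$.

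Let $k=0$. By (6), $c_0+\sum_{I_0}w_if_i=f_0+O(\varepsilon+v^\theta)$ uniformly. The oscillation of $f_0$ on $Q$ is small, so $\lambda_j\asymp M/J_0\ge cM^\theta$. Also $V_j,\tilde V_j\le\lambda_j/4$. Hoeffding's inequality in (4) gives $\mathbb P(E_j^c)\le e^{-c/\varepsilon^2}\le e^{-cM}$.

There are $O(M^{1-2\theta})$ bins in total. The bound in Lemma 3 is therefore at most
$$C\sum_kM_ke^{-cM_k^\theta}+Ce^{-cM}\le C(v+1/M).$$

*Step 2: identify the signed law.* Define $\Pi_ku=\sum_{Q,t}\phi_{Q,t}\int\phi^*_{Q,t}u$, using the partition of group $k$. This operator is bounded in the supremum norm and reproduces polynomials of degree less than $\beta$ on each cube. Hence $\|\Pi_kf_i-f_i\|_\infty\le CJ_k^{-\beta/p}$ for all $i\ge0$.

Placing the points replaces $z_j-1$ by $[\phi_{Q,t}]$ and contracts $\|\cdot\|_1$. The offsets cancel because $\sum_kc_k=0$. Each participant contributes one factor, and these factors are independent. Thus $\mathbb E\bigotimes_jP_j$ is mapped to
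$$\Gamma=\prod_i(1+[h_i]),\qquad h_i=Mw_i\Pi_kf_i\quad(i\in I_k).$$

*Step 3: compare with a Poisson process.* Take $\lambda=Mf_0$ and $h=\sum_ih_i-\lambda$. Then
$$\frac hM=\Pi_0\Big(\sum_iw_if_i-f_0\Big)+(\Pi_0f_0-f_0)+\sum_{k\ge1}\sum_{i\in I_k}w_i(\Pi_k-\Pi_0)f_i.$$
We have $J_k^{-\beta/p}\le M_k^{-1/2-\kappa}\le2^k/\sqrt M$. With (6), this gives $\|h\|_\lambda\le C(\sqrt v+M^{-\kappa})$. Moreover, $\sum_i\|h_i\|_\lambda^2\le Cv$.

Since $\Gamma$ has mass one, Lemma 1, (2), Cauchy–Schwarz and (3) give
$$\begin{aligned}\|\Gamma-e^{[\lambda]}\|_1^2&\le\mathbb E\exp\Big(2\operatorname{Re}\zeta(h)+\sum_i|\zeta(h_i)|^2\Big)-1\\&\le e^{2\|h\|_\lambda^2}\Big(1-2\sum_i\|h_i\|_\lambda^2\Big)^{-1/2}-1\le C(v+M^{-2\kappa}).\end{aligned}$$
A Poisson process with intensity $2mf_0$ has fewer than $m$ points with probability at most $e^{-cm}$. Otherwise, $m$ randomly selected points have law $f_0^{\otimes m}$. ∎

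### 7.4 Proof of Theorem 1(b)

Let $\beta'=\min(\beta,1)$. Take $\eta=1/(8K)$, $M=(1+\eta)m$ and $J=\lceil m^\gamma\rceil$, where $1/(2\beta')<\gamma<1$. The marks are bounded by a constant. With $F_j$ denoting the $f_0$-probability of bin $j$, we have, uniformly in $j$ and for large $m$,
$$\lambda_j=(1+o(1))MF_j,\qquad V_j\le\frac{(1+\eta)(1-8\eta+o(1))}{1-\eta}MF_j\le(1-5\eta)\lambda_j.$$
The summands in (4) are $O(M|w_i|/J)$. By Hoeffding's inequality, both sums are within $\eta\lambda_j$ of their means, except with probability $4e^{-cm}$. In that case $E_j$ holds. The bound in Lemma 3 therefore tends to zero.

Let $\Pi$ denote averaging over bins, and put $\tilde f=\Pi\sum_iw_if_i$. For large $m$ this is a probability density bounded away from zero. The law of the placed points is within $o(1)$ of $\Gamma=\prod_i(1+[h_i])$, where $h_i=Mw_i\Pi f_i$.

We compare $\Gamma$ with $\Gamma'=\prod_i(1+[h_i'])$, where $h_i'=Mw_i\tilde f$. Take $\lambda=M\tilde f=\sum h_i=\sum h_i'$. The hypotheses give
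$$\sum_i\|h_i'\|_\lambda^2=M\sum_iw_i^2\le1-7\eta,\qquad\sum_i\|h_i-h_i'\|_\lambda^2\to0.$$
Let $Z=(\zeta(h_i))_i$ and $Z'=(\zeta(h_i'))_i$. The variables in Lemma 1 are $H(Z)$ and $H(Z')$, where $H(z)=\prod_i(1+z_i)e^{-z_i}$.

By (2), the $i$th factor of $H$ has modulus at most $e^{|z_i|^2/2}$. Its derivative has modulus at most $2|z_i|e^{|z_i|^2/2}$. With $Z^u=uZ+(1-u)Z'$, it follows that
$$|H(Z)-H(Z')|\le2\|Z-Z'\|_2\int_0^1\|Z^u\|_2\,e^{\|Z^u\|_2^2/2}\,du.$$
For large $m$ we have $\mathbb E\|Z^u\|_2^2\le1-6\eta$, so (3) bounds $\mathbb Ee^{(1+\eta)\|Z^u\|_2^2}$. All moments of the Gaussian norm $\|Z-Z'\|_2$ tend to zero. Hölder's inequality and Lemma 1 now give $\|\Gamma-\Gamma'\|_1\to0$.

The measure $\Gamma'$ is a signed mixture, over $N$, of the laws of $N$ independent points from $\tilde f$. Its mass is one. By Lemma 1, (2) and (3), the part with $N<m$ has norm at most $C\,\mathbb P(\mathrm{Poisson}(M)<m)^{1/2}\to0$. The output law is thus within $o(1)$ of $\tilde f^{\otimes m}$.

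Finally, $\sqrt m\,J^{-\beta'}\to0$, so $e=\tilde f/f_0-1$ satisfies $\sqrt m\|e\|_\infty\le b+o(1)$. Take a subsequence on which $m\int e^2f_0\to b_1^2$, where $0\le b_1\le b$. Under $f_0^{\otimes m}$, the log-likelihood ratio converges in law to $N(-b_1^2/2,b_1^2)$. Hence $\mathrm{TV}(\tilde f^{\otimes m},f_0^{\otimes m})\to2\Phi(b_1/2)-1$. ∎

### 7.5 Proof of Theorem 2

*Attainability.* For every $g\in\mathcal G$ there is $w$ with $\|w\|_2\le\omega$ and $g(x_0)-\sum w_ig(x_i)\le\omega$. If $\|g\|\le1$, take $w=0$. Otherwise $g(x_0)\le\omega\|g\|$, and we take $w_i=\omega g(x_i)/\|g\|$.

The expression is affine in each argument, and the ball of weights is compact. By the minimax theorem, one $w$ works for all $g$. Symmetry gives $b(w)\le\omega$. Thus $|\sum w_if_i-f_0|\le\omega f_0\le B\omega$ throughout $\mathcal F$, and Theorem 1(a) gives
$$\delta(m)\le C(\sqrt m\,\omega+m^{-\kappa}).$$
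Taking $m=\lfloor c/\omega^2\rfloor$ proves the first inequality for small $\omega$. For other $\omega$ it holds after decreasing $c$.

*Converse.* Let $\psi$ be smooth and nonzero, with $\psi(y+1/2)=-\psi(y)$ and $\sup|\psi|<1$. The functions $\psi_k(y)=\psi(2^ky_1)$, $k=1,\dots,N$, have mean zero and are orthogonal, because their Fourier supports are disjoint.

Choose $g\in\mathcal G$ with $\|g\|\le1$ and $g(x_0)\ge\omega/2$. Then $\sup|g|\le1+2\bar\Delta$, so $\omega$ is bounded. For small $c_1$, depending on $N$ and the fixed constants, the densities
$$f^k(y|x)=1+c_1g(x)\psi_k(y)$$
belong to $\mathcal F$. Indeed, each relative risk is a constant plus $g$ times a factor of modulus at most one.

The law of the real data under $f^k$ has chi-square divergence at most $e^{c_1^2}-1$ from the uniform law. No rule can therefore identify $k$ with average probability above $1/N+c_1$. In the ideal trial, choose the index $l$ with the largest sample mean of $\psi_l$. By Chebyshev's inequality, this succeeds with probability at least $1-C_{N,c_1}/(m\omega^2)$. Hence
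$$\delta(m)\ge1-\frac1N-c_1-\frac{C_{N,c_1}}{m\omega^2}.$$
Choose $N$ large and $c_1$ small in terms of $\tau$. ∎

### 7.6 Proof of Theorem 3

Fix $t>0$, and take $g,w$ from Assumption 3. Put $a=\|g\|$ and $a'=\sqrt m\,g(x_0)$. By (1),
$$0\le D\le\sqrt m\,b(w)\le a'-a+t\le D+t.$$
So $D,a,a'$ are bounded, and we may pass to a subsequence on which they converge. We use the same letters for the limits.

*Upper bound.* Since $\mathcal G$ contains the constants and $b(w)<\infty$, we have $\sum w_i=1$. Also $\|f_i-f_0\|_\infty\le B\Delta(x_i)$. Theorem 1(b) applies to every sequence of densities in the model, and gives $\limsup\delta(m)\le2\Phi((D+2t)/2)-1$.

*Lower bound.* Take $\psi_k$ as in Section 7.5, with $s^2=\int_0^1\psi^2$ and $s>0$. We can make $s$ arbitrarily close to one. For fixed $N$, the densities $f^k=1+g\psi_k$ belong to $\mathcal F$ for large $m$, because $\sup|g|\to0$ and $\sup|\psi|<1$.

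Let $z=s(a+a')/2$ and $\pi_0=1-\Phi(z)+\epsilon$, where $\epsilon>0$. Consider the task of listing at most $\pi_0N$ indices so that the list contains the true $k$.

In the ideal trial with outcomes $Y_i^*$, put $T_l=(s\sqrt m)^{-1}\sum_i\psi_l(Y_i^*)$. Under $f^k$, the vector $(T_l)$ converges in law to a normal vector with identity covariance. Its mean is $sa'$ in coordinate $k$ and zero elsewhere. List the indices with $T_l>z$, and list nothing if there are too many. The limiting success probability is at least $\Phi(sa'-z)-C/(\epsilon^2N)$.

In the real trial, let $L_k$ be the likelihood ratio of $f^k$ to the uniform law $\mathbb P_0$. Under $\mathbb P_0$, $\log L_k$ converges in law to $N(-s^2a^2/2,s^2a^2)$. For every rule and every $u>0$,
$$\mathbb P_k(k\text{ is listed})\le u\,\mathbb P_0(k\text{ is listed})+\mathbb E_0(L_k-u)_+.$$
Take $u=\exp(saz-s^2a^2/2)$. The last term equals $1-\mathbb E_0\min(L_k,u)$, and so converges to $\Phi(sa-z)-u(1-\Phi(z))$. The average over $k$ of $\mathbb P_0(k\text{ is listed})$ is at most $\pi_0$. The average success probability is therefore at most $\Phi(sa-z)+u\epsilon+o(1)$.

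A simulator followed by the ideal rule is a rule for the real trial. Letting $N\to\infty$ and then $\epsilon\to0$ gives
$$\liminf\delta(m)\ge\Phi(sa'-z)-\Phi(sa-z)=2\Phi\big(s(a'-a)/2\big)-1.$$
Since $a'-a\ge D-t$, letting $s\to1$ and $t\to0$ completes the proof. ∎

### 7.7 Proof of Corollary 1

Let $m/n^\rho\to u\in(0,\infty)$, and note that $n^\rho=nh^d=h^{-2\alpha}$. Write $\nu_n=(nh^d)^{-1}\sum\delta_{x_i/h}$. If $g(x)=h^\alpha\gamma(x/h)$, then $|g|_\alpha=|\gamma|_\alpha$ and $\|g\|^2=\int\gamma^2d\nu_n$. For the ball $B_r$ of radius $r\le\infty$ about zero, define
$$D_r(u)=\sup_{|\gamma|_\alpha\le L}\big\{\sqrt u\,\gamma(0)-\sqrt q\,\|\gamma\|_{L^2(B_r)}\big\}.$$
Scaling gives $D_\infty(u)=\sup_{a\ge0}\{\sqrt u\,AL^{1-\rho}q^{-\rho/2}a^\rho-a\}$. This is a continuous increasing bijection of $(0,\infty)$.

*Compactness.* Taylor's theorem and the equivalence of norms on polynomials give $|\gamma(0)|\le C(r^\alpha+r^{-d/2}\|\gamma\|_{L^2(B_r)})$, with $C$ independent of $r$. They also bound the derivatives of $\gamma$ on any ball in terms of $L$ and its $L^2$ norm there. Apply the inequality with a large fixed radius $r_0$. For $r\ge r_0$, functions with nonnegative objective then have uniformly bounded norm in $L^2(B_r)$. By Arzelà–Ascoli, the suprema are attained and $D_r(u)\downarrow D_\infty(u)$.

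*Weights.* Fix a finite $r\ge r_0$ and $u'>u$ close to $u$. For large $n$, the same bounds hold with $\nu_n$ in place of $q$ times Lebesgue measure. The resulting discrete problem, with parameter $u'$, has value $D_{n,r}\to D_r(u')$. Its maximizers $\gamma_n$ are bounded on $B_r$. Their norms $a_n$ in $L^2(B_r,\nu_n)$ stay away from zero, since otherwise a limit would have objective value zero. Set
$$w_i=\frac{\gamma_n(x_i/h)\,1\{x_i/h\in B_r\}}{\sqrt{u'}\,nh^da_n}.$$
The first-order condition at $\gamma_n$ gives $b(w)\le h^\alpha D_{n,r}/\sqrt{u'}$. Moreover, $m\sum w_i^2\to u/u'<1$, $m\max|w_i|$ is bounded, and $\Delta(x_i)\to0$ uniformly where $w_i\ne0$.

*Test function.* A maximizer for $D_\infty(u)$ is square integrable and has bounded derivatives up to order $\ell$. Multiplying it by a smooth cutoff at a large scale increases its seminorm by an arbitrarily small amount. After a slight shrinkage, we obtain a compactly supported $\gamma$ with $|\gamma|_\alpha\le L$ and nearly optimal objective. Then $g=h^\alpha\gamma(\cdot/h)$ belongs to $\mathcal G$ for large $n$, and $\sqrt m\sup|g|$ is bounded.

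Taking $r$ large and $u'$ close to $u$ verifies Assumption 3 and shows that $D\to D_\infty(u)$. By Theorem 3 and the monotonicity of $\delta$, $m^*(\tau)/n^\rho$ converges to the solution of $D_\infty(u)=D_\tau$. Solving for $u$ gives the formula. ∎

### 7.8 Proof of Proposition 1

Since $g(0)=2g(1)-g(2)$, we have $\omega^2=5/n$ for large $n$.

Cut $[0,1]^p$ into $J$ congruent cubes, where $Kn\le J\le2^pKn$ and $K\ge1$ is a constant. Let $\psi_j$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported in cube $j$, and equals one on the concentric cube of half the side length, which we call the core. For independent fair signs $\sigma_j$, put $\xi=\sum_j\sigma_j\psi_j$, $\bar\xi=\int\xi$ and $a=cJ^{-\beta/p}$. If $c$ is small, then
$$f(y|x)=1+(1-x)\frac{a(\xi(y)-\bar\xi)}{1-a\bar\xi}$$
belongs to the model. Given $m\le n$ outcomes, let $T$ be the sum of $\sigma_j$ over the cores that contain at least one of them.

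The real outcomes at $x=1$ are uniform. Those at $x=2$ have density proportional to $1-a\xi$. Up to an error $e^{-c'n}$, they can be generated from a Poisson process with intensity $3n(1-a\xi)$, so we may give the simulator this process instead.

Given the process, the signs are independent. Each observed point can only lower the posterior log-odds of its sign, so the log-odds are at most $6na/J$. Given the process and the output, $T$ therefore has mean at most $3ma/K$ and variance at most $m$.

In the ideal trial, condition on the signs. Let $p_\pm\le m/J$ be the probability that a core with sign $\pm$ is hit. Then $p_+-p_-\ge2c_1ma/J$, where $c_1>0$ does not depend on $K$. Hence
$$\mathbb E(T\mid\sigma)\ge c_1ma-\frac mJ\Big|\sum_j\sigma_j\Big|.$$
The last term has second moment at most $m$. The Efron–Stein inequality gives $\operatorname{Var}(T\mid\sigma)\le2m$.

Choose $K\ge6/c_1$, and compare the two probabilities of $\{T>3c_1ma/4\}$. Chebyshev's inequality gives
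$$\delta(m)\ge1-\frac C{ma^2}-e^{-c'n}.$$
Since $a^{-2}\asymp n^{2\beta/p}=o(n)$, it follows that $m^*(\tau)=O(n^{2\beta/p})$. ∎
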